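\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\J}{\mathcal J}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\xd}{x^\dagger}
\newcommand{\DP}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the Correction of Impulse Noise by Stochastic Gradient Descent for Linear Inverse Problems in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) in Banach spaces with an $L^q$ data fit, $q$ close to $1$, has been observed to give almost perfect reconstructions from data in which a fixed fraction of the entries is wrong. We prove that it corrects such errors in general linear systems, however ill-conditioned. Suppose that each of $N$ data entries is replaced by an arbitrary value with probability $\eta<1/2$, and that the entropy numbers of the forward operator are $O(n^{-b})$. Then SGD with $q=1$ and suitably weighted rows recovers the exact data with mean absolute error $O(N^{-b})$, outside a prescribed small fraction of the rows. For translation invariant problems no weights or exceptional rows are needed. We deduce that, on every system, SGD is as accurate as any decoder whose error grows polynomially as the corruption probability tends to $1/2$ and the exceptional fraction tends to $0$. The bounds concern the last iterate, and the stopping rule uses no information on the noise. We also identify the effective noise level for $q>1$, and prove norm convergence to the minimum norm solution while the noise does not vanish.
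\end{abstract}

\section{Introduction}

We study the recovery of an element $\xd$ of a Banach space $\X$ from a linear system
\begin{equation}\label{eq:inv}
 \A x=y,\qquad \A x=(\DP{a_i}{x})_{i=1}^N,\quad a_i\in\X^\ast,
\end{equation}
when only $y^{\rm obs}=\A\xd+\xi$ is available. The system is typically the discretisation of an ill-posed equation, so it has full rank and is very badly conditioned. Our main interest is impulse noise: every entry of $y$ is corrupted independently with probability $\eta<1/2$, and the corrupted entries take arbitrary values. Salt-and-pepper noise is the standard example.

Impulse noise is one of the main reasons for fitting data in $L^q$ with $q$ equal or close to $1$ \cite{CJK}, and hence for regularisation in Banach spaces \cite{SLS,SKHK}. Jin and Kereta \cite{JK} analysed SGD in this setting. For single rows, their generalised Kaczmarz iteration is
\[
 \J(x_{k+1})=\J(x_k)-\mu_{k+1}\,|\DP{a_i}{x_k}-y_i^{\rm obs}|^{q-1}\operatorname{sign}(\DP{a_i}{x_k}-y_i^{\rm obs})\,a_i,
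\]
where $\J$ is the duality map of $\X$ and $i$ is a random index. They proved convergence for exact data and, for the standard choice of the exponent, a regularising property as $\|\xi\|\to0$. Rates in terms of $\|\xi\|$ are known for the related stochastic mirror descent method \cite{JLZ,QJin}; see \cite{BLS} for statistical inverse problems. The experiments in \cite{JK} show much more than bounds in terms of $\|\xi\|$ predict. With $q=1.1$, a phantom is recovered almost exactly from a sinogram in which $10\%$ of the entries are destroyed. Jin and Kereta leave the reason for the good performance of this iteration open, as well as \textit{a posteriori} stopping and rates for noisy data under conditional stability.

Two lines of earlier work come closest to this question. Hohage and Werner \cite{HW} proved improved rates for Tikhonov regularisation with an $L^1$ data fit, for operators mapping into a Sobolev space. They allow an arbitrary corrupted set of measure $\eta$, and accordingly their bound vanishes only as $\eta\to0$. In finite dimensions, on the other hand, a constant fraction of errors can be corrected exactly, by $\ell^1$ minimisation \cite{CT} or by Kaczmarz and SGD type methods \cite{HNRS,JNR}; see also \cite{SLTW,SR}. For randomly located errors the threshold $1/2$ is reached for polynomials in \cite{KKP}, and for linear models in \cite{DPT}, where the rows are rescaled before $\ell^1$ minimisation. These results concern overdetermined problems, with many more equations than unknowns. There are two obstacles to a theory for \eqref{eq:inv}.
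\begin{enumerate}
\item The outliers can in general be fitted exactly. The only redundancy is the approximate one that comes from ill-posedness, and for a general operator on a Banach space there is no singular value decomposition or local structure with which to exploit it.
\item The residual is dominated by the outliers, whose amplitudes are unknown. The discrepancy principle therefore does not say when to stop.
\end{enumerate}

The main result of this work is that ill-posedness always supplies the required redundancy. Let the entropy numbers of $\A$, with respect to the mean absolute value on $\R^N$, satisfy $e_n(\A)\le Ln^{-b}$ with $b>1/2$, and let $\varepsilon\in(0,1]$. We show that there are row weights and a set $S$ of at least $(1-\varepsilon)N$ rows, both independent of the data, such that the output $\widehat x$ of SGD with $q=1$ satisfies, with any prescribed confidence,
\begin{equation}\label{eq:intro}
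 \|\widehat x\|\le3,\qquad \frac1N\sum_{i\in S}|\DP{a_i}{\widehat x-\xd}|\le C L\big((1-2\eta)^2\varepsilon N\big)^{-b}
\end{equation}
whenever $\|\xd\|\le1$, cf. Theorem \ref{thm:rate}. The constant does not depend on $\A$, $N$ or the outliers, and there is no logarithmic loss. The iteration is stopped just before it leaves the ball of radius $3$. From \eqref{eq:intro} we deduce an optimality statement that needs no assumption on $\A$. If any decoder, at any computational cost, reaches an accuracy $t$ up to factors polynomial in $1/(1-2\eta)$ and $1/\varepsilon$, then so does SGD, cf. Theorem \ref{thm:opt}.

For $q>1$, outliers of amplitude $M$ act like noise of level about $M(\eta/(1-\eta))^{1/(q-1)}$, although their $L^q$ norm is $M\eta^{1/q}$, cf. Lemma \ref{lem:q}. Without any decay or source condition, SGD converges in norm to the minimum norm solution as $N\to\infty$ with $\eta$ fixed, cf. Theorem \ref{thm:reg}. For periodic deconvolution, one and the same unweighted iteration attains the optimal noise-free rate under impulse noise and the classical statistical rate under Gaussian or Cauchy noise.

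Several tools are borrowed. Early-stopped mirror descent was connected with offset Rademacher complexities \cite{LRS} in \cite{VKR}, for the quadratic loss. Comparing the last iterate with earlier iterates goes back to \cite{SZ,HLPR}. The use of $K$-convexity and a change of density for Rademacher averages in $L^1$ is due to Talagrand \cite{Tal}, for finite dimensional subspaces, and the links between entropy, small balls and approximation of Gaussian vectors are developed in \cite{LL}. The main new ingredients are Lemma \ref{lem:diag} and Theorem \ref{thm:weights}.

Section \ref{sec:pre} collects the facts on Banach spaces that we use. Section \ref{sec:sgd} bounds the error of SGD by a Rademacher average, and Section \ref{sec:rates} estimates this average and proves the main theorems. The regularising property is treated in Section \ref{sec:reg}, and two examples in Section \ref{sec:ex}. The Appendix contains two Gaussian estimates and one deferred proof.

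We write $[N]=\{1,\dots,N\}$, $B_\X$ for the closed unit ball of $\X$, $p^\ast$ for the conjugate exponent of $p$, and $|\cdot|$ for the Euclidean norm. For $v\in\R^N$, $w\in[0,1]^N$ and $S\subset[N]$, let
\[
 \|v\|_w=\frac1N\sum_{i=1}^Nw_i|v_i|,\qquad \|v\|_S=\frac1N\sum_{i\in S}|v_i|,
\]
and let $\Y$ be $\R^N$ with the norm $\|\cdot\|_\Y=\|\cdot\|_{[N]}$. In Sections \ref{sec:sgd} and \ref{sec:rates}, the generic constant $C$ depends only on $\X$ and on the parameters $b,\alpha,\beta,\mu_0$ introduced below.

\section{Preliminaries on Banach spaces}\label{sec:pre}

\subsection{Duality map and Bregman distance}

The following assumption is in force throughout. Its second part is a normalisation, and amounts to knowing an upper bound on $\|\xd\|$.

\begin{assumption}\label{ass}
The real Banach space $\X$ is smooth and $p$-convex, $p\ge2$. Moreover, $\|a_i\|\le1$ for all $i$, and $\|\xd\|\le1$.
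\end{assumption}

Lebesgue and Sobolev spaces with exponent in $(1,\infty)$ are admissible. The duality map $\J:\X\to\X^\ast$ is the derivative of $\frac1p\|\cdot\|^p$ and is bijective. The Bregman distance $\B(x,z)=\frac1{p^\ast}\|x\|^p+\frac1p\|z\|^p-\DP{\J(x)}z$ satisfies \cite[Chapter 2]{SKHK}
\begin{equation}\label{eq:breg}
 c_p\|x-z\|^p\le\B(x,z)\le\DP{\J(x)-\J(z)}{x-z}
\end{equation}
for some $c_p>0$. By \cite[Lemma 3.6]{JK}, there is $G>0$ such that $\J(x')=\J(x)-\mu g$ implies
\begin{equation}\label{eq:step}
 \B(x',z)\le\B(x,z)-\mu\DP g{x-z}+G\mu^{p^\ast}\|g\|^{p^\ast}\qquad\text{for all }z\in\X .
\end{equation}
Since $p^\ast\le2$ and $\|\xd\|\le1$, the definition of $\B$ gives
\begin{equation}\label{eq:coer}
 \B(x,\xd)-\B(0,\xd)\ge\|x\|^{p-1}\big(\tfrac12\|x\|-1\big)\ge\tfrac16\|x\|^2\qquad\text{if }\|x\|\ge3 .
\end{equation}
Finally, $\X^\ast$ is $p^\ast$-smooth, so martingale differences $D_j$ in $\X^\ast$ satisfy \cite{P75}
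\begin{equation}\label{eq:type}
 \E\Big\|\sum_jD_j\Big\|^{p^\ast}\le C\sum_j\E\|D_j\|^{p^\ast}.
\end{equation}

\subsection{Entropy numbers and Gaussian vectors}

\begin{definition}
The entropy number $e_n(\A)$ is the infimum of all $t$ such that $\A(B_\X)$ is covered by $2^{n-1}$ balls of radius $t$ in $\Y$. The Gelfand number $c_n(\A)$ is the infimum of the norms of the restrictions of $\A:\X\to\Y$ to closed subspaces of codimension less than $n$.
\end{definition}

Note that $e_1(\A)=\|\A\|$. Let $\omega$ be a standard Gaussian vector in $\R^N$, and let $L^2(\X)$ be the space of square integrable $\X$-valued functions of $\omega$. We denote by $\Pi_k$ the projection onto the Hermite polynomials of total degree $k$. In particular, $\Pi_1f=\sum_j\omega_j\E[\omega_jf]$.

\begin{theorem}\label{thm:known}
The following statements hold.
\begin{enumerate}
\item[(i)] {\rm(Carl \cite{Carl})} For every $b>0$, $\sup_nn^be_n(\A)\le C_b\sup_nn^bc_n(\A)$.
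\item[(ii)] {\rm(Pisier \cite{P82})} There is $K_\X\ge1$ such that $\|\Pi_k\|_{L^2(\X)\to L^2(\X)}\le K_\X^k$ for all $k$ and $N$.
\item[(iii)] {\rm(Anderson \cite{And})} The measure of a symmetric convex set under a centred Gaussian law is at least that of any of its translates.
\item[(iv)] {\rm(\cite{KPB})} A symmetric log-concave real random variable $Y$ satisfies $\E Y^2\le2(\E|Y|)^2$.
\end{enumerate}
\end{theorem}

Statement (ii) is the $K$-convexity theorem, which holds in particular in every uniformly convex space. Its Gaussian form follows from the form for Walsh expansions by the central limit theorem.

\section{Convergence analysis for corrupted data}\label{sec:sgd}

Let $1\le q\le2$ and $w\in[0,1]^N$. We use the objective
\[
 \Psi(x)=\frac1N\sum_{i=1}^Nw_i\,\ell(\DP{a_i}x-y^{\rm obs}_i),\qquad \ell(t)=(5M)^{1-q}\,\frac{|t|^q}q .
\]
For $q>1$, the number $M\ge1$ is a bound on $\max_i|\xi_i|$, and only rescales the step-sizes. For $q=1$ we have $\ell(t)=|t|$, no such bound is needed, and we set $\ell'(0)=0$. Starting from $x_0=0$, the iteration reads
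\begin{equation}\label{eq:sgd}
 \J(x_{k+1})=\J(x_k)-\mu_{k+1}g_{k+1},\qquad g_{k+1}=w_i\,\ell'(\DP{a_i}{x_k}-y_i^{\rm obs})\,a_i,\quad i=i_{k+1},
\end{equation}
where the indices $i_k$ are uniform on $[N]$ and independent of each other and of the noise. As in \cite{JK}, we take
\[
 \mu_k=\mu_0k^{-\beta},\qquad 1/p^\ast<\beta<1 .
\]
Given an iteration budget $K$, which may be arbitrarily large, the output is
\begin{equation}\label{eq:stop}
 \widehat x=x_{\min\{\tau-1,K\}},\qquad\tau=\inf\{k:\|x_k\|>3\}.
\end{equation}
Thus $\|\widehat x\|\le3$. Let $\bar g_{k+1}\in\partial\Psi(x_k)$ be the average of $g_{k+1}$ over $i_{k+1}$. For $k<\tau$ we have $\|g_{k+1}\|\le1$, since for $q>1$ the residuals are bounded by $4+M\le5M$. The proofs apply unchanged if $g_{k+1}$ is averaged over a mini-batch.

We describe the noise by two numbers, neither of which is its norm.

\begin{definition}\label{def:noise}
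The noise has \emph{margin} $\kappa\in(0,1]$ and \emph{level} $\delta\ge0$ if there are independent random $1$-Lipschitz functions $\varphi_i:\R\to\R$ with $\varphi_i(0)=0$, and random numbers $\zeta_i\ge0$ with $\frac1N\sum_i\zeta_i\le\kappa\delta$, such that
\[
 \ell(t-\xi_i)-\ell(\xi_i)\ge\varphi_i(t)-\zeta_i\quad\text{and}\quad\E\varphi_i(t)\ge\kappa(|t|-\delta)\qquad\text{for all }t\in\R,\ i\in[N].
\]
\end{definition}

\begin{example}\label{ex:noise}
Let $q=1$.
\begin{enumerate}
\item[(i)] Let $E$ contain each index independently with probability at most $\eta<1/2$. Let $\xi$ be arbitrary on $E$, possibly chosen with knowledge of $E$ and $\xd$, and let $\|\xi\|_{[N]\setminus E}\le\delta_0$. Then $\kappa=1-2\eta$ and $\delta=2\delta_0/\kappa$. Indeed, take $\varphi_i(t)=-|t|$, $\zeta_i=0$ on $E$, and $\varphi_i(t)=|t|$, $\zeta_i=2|\xi_i|$ elsewhere. Pure impulse noise has level $0$.
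\item[(ii)] Let the $\xi_i$ be independent with median $0$, and let $\PP(\xi_i>\delta)$ and $\PP(\xi_i<-\delta)$ be at most $(1-\kappa)/2$. Then $\varphi_i(t)=|t-\xi_i|-|\xi_i|$ and $\zeta_i=0$ are admissible, because $\E\varphi_i$ is non-negative and has slope at least $\kappa$ in modulus outside $[-\delta,\delta]$. Standard Gaussian and Cauchy noise have margin $\delta/2$ and level $\delta$, for every $\delta\in(0,1]$.
\end{enumerate}
\end{example}

\subsection{Error of the last iterate}

The operator enters the analysis only through the quantity
\begin{equation}\label{eq:gamma}
 \gamma_w(c)=\E\sup_{h\in B_\X}\frac1N\sum_{i=1}^Nw_i\big(\sigma_i\DP{a_i}h-c|\DP{a_i}h|\big),
\end{equation}
where the $\sigma_i$ are independent uniform signs. It controls how far the objective can drop below its value at $\xd$.

\begin{lemma}\label{lem:noise}
Let the noise have margin $\kappa$ and level $\delta$, and let $R>0$. There is a random variable $Z_R\ge0$, determined by $(\varphi_i)$, with $\E Z_R\le2R\gamma_w(\kappa/4)$ and
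\[
 \Psi(x)-\Psi(\xd)\ge\tfrac\kappa2\|\A(x-\xd)\|_w-2\kappa\delta-Z_R\qquad\text{whenever }\|x-\xd\|\le R .
\]
\end{lemma}
\begin{proof}
With $v$ ranging over $R\A(B_\X)$, set
\[
 Z_R=\sup_v\Big[\frac1N\sum_iw_i\big(\E\varphi_i(v_i)-\varphi_i(v_i)\big)-\frac\kappa2\|v\|_w\Big].
\]
The lower bound on $\Psi$ follows from Definition \ref{def:noise}. Symmetrisation with independent copies of the $\varphi_i$ gives
\[
 \E Z_R\le2\,\E\sup_v\Big[\frac1N\sum_iw_i\sigma_i\varphi_i(v_i)-\frac\kappa4\|v\|_w\Big].
\]
We now use the contraction argument of \cite{MZ}. For a bounded function $F$ and $\lambda\ge0$,
\[
 2\E_{\sigma_i}\sup_v[F(v)+\lambda\sigma_i\varphi_i(v_i)]\le\sup_{v,v'}\big[F(v)+F(v')+\lambda|v_i-v_i'|\big]=2\E_{\sigma_i}\sup_v[F(v)+\lambda\sigma_iv_i].
\]
Hence the $\varphi_i$ may be replaced by the identity one at a time, which yields $2R\gamma_w(\kappa/4)$.
\end{proof}

Next we fix the data and study the iteration. Summing \eqref{eq:step} and using the convexity of $\Psi$, we obtain for all $z\in\X$ and $l\le k<\tau$ the pathwise inequality
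\begin{equation}\label{eq:descent}
\begin{split}
 \B(x_{k+1},z)&+\sum_{j=l}^k\mu_{j+1}\big(\Psi(x_j)-\Psi(z)\big)\\
 &\le\B(x_l,z)+G\sum_{j=l}^k\mu_{j+1}^{p^\ast}+\sum_{j=l}^k\mu_{j+1}\DP{\bar g_{j+1}-g_{j+1}}{x_j-z}.
\end{split}
\end{equation}
This controls averages of $\Psi(x_j)$. The next lemma, proved in the Appendix, lets us pass to the last iterate at a random time.

\begin{lemma}\label{lem:last}
Let $\alpha\in(0,1)$. For fixed data, with probability at least $1-\alpha/4$,
\[
 \Psi(x_k)\le\min_{\lfloor k/2\rfloor\le j\le k}\Psi(x_j)+C(k+1)^{\beta-1}\qquad\text{for all }k<\tau .
\]
\end{lemma}

\begin{theorem}\label{thm:sgd}
Let $\alpha\in(0,1)$, and let $\mu_0>0$ be sufficiently small, depending only on $\X$, $\beta$ and $\alpha$. If the noise has margin $\kappa$ and level $\delta$, then with probability at least $1-\alpha$,
\[
 \|\A(\widehat x-\xd)\|_w\le C\Big(\delta+\frac{\gamma_w(\kappa/4)+K^{\beta-1}}\kappa\Big).
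\]
\end{theorem}
\begin{proof}
Condition on the noise, and let $D=\Psi(\xd)-\inf_{\|x\|\le3}\Psi(x)\ge0$. The martingale
\[
 \sum_{j\le k}\mu_{j+1}\DP{\bar g_{j+1}-g_{j+1}}{x_j-\xd}\mathbf 1_{j<\tau}
\]
has increments bounded by $8\mu_{j+1}$. Since $2\beta\ge\beta p^\ast>1$, we can take $\mu_0$ so small that $G\sum_j\mu_j^{p^\ast}\le1/4$ and, by the maximal Azuma--Hoeffding inequality, the martingale stays in $[-1/4,1/4]$ with probability at least $1-\alpha/4$. We work on this event and on that of Lemma \ref{lem:last}.

Let $k<\tau$, and apply \eqref{eq:descent} with $z=\xd$ and $l=\lfloor k/2\rfloor$. The right hand side is at most $C$, since $\|x_l\|\le3$, and $\sum_{j=l}^k\mu_{j+1}\ge\frac12\mu_0(k+1)^{1-\beta}$. Together with Lemma \ref{lem:last}, this gives
\begin{equation}\label{eq:value}
 \Psi(x_k)-\Psi(\xd)\le C(k+1)^{\beta-1}\qquad\text{for all }k<\tau .
\end{equation}
If $\tau<\infty$, then \eqref{eq:coer} and \eqref{eq:descent}, with $l=0$ and $k=\tau-1$, yield $\frac32-D\sum_{j=1}^\tau\mu_j\le\frac12$. Therefore $\tau^{\beta-1}\le CD$, and in all cases \eqref{eq:value} implies
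\[
 \Psi(\widehat x)-\Psi(\xd)\le C(D+K^{\beta-1}).
\]
Lemma \ref{lem:noise} with $R=4$ shows that $D\le2\kappa\delta+Z_4$, and also bounds the left hand side from below. Thus
\[
 \tfrac\kappa2\|\A(\widehat x-\xd)\|_w\le C(\kappa\delta+Z_4+K^{\beta-1}).
\]
By Markov's inequality, $Z_4\le16\gamma_w(\kappa/4)/\alpha$ with probability at least $1-\alpha/2$.
\end{proof}

\subsection{Effective noise level for the generalised Kaczmarz model}

For $q>1$, impulse noise no longer has level $0$, but its level is exponentially small in $1/(q-1)$.

\begin{lemma}\label{lem:q}
Let $1<q\le2$ and $0<\eta\le1/2$. Let $\xi$ be bounded by $M$ and supported on a set $E$ that contains each index independently with probability at most $\eta$. Then the noise has margin and level
\[
 \kappa=5^{1-q}(q-1)\eta,\qquad\delta=M\Big(\frac{q\eta}{1-\eta}\Big)^{1/(q-1)}.
\]
\end{lemma}
\begin{proof}
Let $\theta=q\eta/(1-\eta)$, so that $\delta^{q-1}=\theta M^{q-1}$. For $i\in E$, convexity gives $\ell(t-\xi_i)-\ell(\xi_i)\ge-5^{1-q}|t|=:\varphi_i(t)$. For $i\notin E$, Young's inequality $|t|^q/q\ge\delta^{q-1}(|t|-\delta/q^\ast)$ gives $\ell(t)\ge5^{1-q}\theta(|t|-\delta/q^\ast)_+=:\varphi_i(t)$. These functions are $1$-Lipschitz, as $\theta\le q\le5^{q-1}$, and
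\[
 \E\varphi_i(t)\ge5^{1-q}\big(q\eta(|t|-\delta/q^\ast)-\eta|t|\big)=\kappa(|t|-\delta).\qedhere
\]
\end{proof}

\begin{remark}
For the values $q=1.1$ and $\eta=0.1$ used in \cite{JK}, we get $\delta<10^{-9}M$, while the $L^q$ norm of the noise can be about $0.12M$. For $q=2$ we get $\delta\approx0.22M$. The formula gives the true bias of the objective up to a factor $2e$. Indeed, let $\X=\R$, $a_i=w_i=1$ and $\xd=0$, and let a fraction $\eta$ of the data equal $M$. Then $\Psi$ is minimised at $M\vartheta/(1+\vartheta)\ge\delta/(2e)$, where $\vartheta=(\eta/(1-\eta))^{1/(q-1)}$.
\end{remark}

\section{Convergence rates and optimality}\label{sec:rates}

It remains to estimate $\gamma_w$. We do so under the condition
\begin{equation}\label{eq:entropy}
 e_n(\A)\le Ln^{-b}\quad\text{for }1\le n\le N,\qquad\text{where }b>1/2 .
\end{equation}
Every system satisfies \eqref{eq:entropy} for some $L$. We write $U=\A/N$, so that $\|Ux\|_1=\|\A x\|_\Y$, and $U_I$ for the rows of $U$ indexed by $I\subset[N]$.

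\subsection{A diagonal estimate}

The next lemma says that a random element of $\A(B_\X)$ cannot be well correlated with the noise in many coordinates at once.

\begin{lemma}\label{lem:diag}
Let \eqref{eq:entropy} hold and let $f=f(\omega)$ take values in $B_\X$. Set $d_i=\E[\omega_i(Uf)_i]$ and $r_i=\E|(Uf)_i|$. Then for every $I\subset[N]$ and every real $n>0$,
\[
 \Big(\sum_{i\in I}|d_i|^{2/3}\Big)^{3/2}\le C_0\sqrt n\,\Big(\sum_{i\in I}r_i+Ln^{-b}\Big),
\]
where $C_0$ depends only on $\X$ and $b$.
\end{lemma}
\begin{proof}
Let $r=\sum_{i\in I}r_i$, and let $T$ be the matrix with rows $T_i=\E[(Uf)_i\,\omega]\in\R^N$, $i\in I$. Then $T_{ii}=d_i$ and $T\omega=U_I\Pi_1f$. For $0\le l\le l_0:=\lfloor\log_2N\rfloor$, define
\[
 \Lambda_l=\max\{0,\lceil b\log_2(n/2^l)\rceil\},\qquad\rho_l=16K_\X\big(\Lambda_lr+2^{-\Lambda_l}L2^{-lb}\big).
\]
Fix $l$ and put $j=2^l$. Lemma \ref{lem:split} with $\Lambda=\Lambda_l$ gives a splitting $\Pi_1f=f'+f''$. By Markov's inequality, with probability at least $1/2$,
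\[
 \|U_If'\|_1\le16K_\X\Lambda_lr\quad\text{and}\quad\|f''\|\le4K_\X2^{-\Lambda_l}.
\]
By \eqref{eq:entropy}, $U_I(B_\X)$ is covered by $2^{j-1}$ balls of $\ell^1$ of radius $2Lj^{-b}$. Hence, with probability at least $1/2$, the vector $T\omega$ lies in a fixed union of $2^{j-1}$ balls of radius $\rho_l$. One of them has probability at least $2^{-j}$, and Theorem \ref{thm:known}(iii) gives $\PP(\|T\omega\|_1\le\rho_l)\ge2^{-j}$. By Lemma \ref{lem:ball}, there is a subspace $V_l\subset\R^N$ whose orthogonal projection $P_{V_l}$ satisfies
\begin{equation}\label{eq:Vl}
 \operatorname{codim}V_l\le2^{l+1},\qquad\sum_{i\in I}|P_{V_l}T_i|\le8\rho_l .
\end{equation}
The splitting for $l=0$ and the bound $\|U\|\le L$ also give
\begin{equation}\label{eq:V-1}
 \sum_{i\in I}|T_i|=\sqrt{\pi/2}\;\E\|T\omega\|_1\le\rho_0=:\rho_{-1}.
\end{equation}

Let $H_{-1}=\R^N$, $H_l=V_0\cap\dots\cap V_l$ for $0\le l\le l_0$, and $H_{l_0+1}=\{0\}$. For $0\le l\le l_0+1$, let $P_l$ be the orthogonal projection onto $H_{l-1}\cap H_l^\perp$. These projections sum to the identity. By \eqref{eq:Vl} and \eqref{eq:V-1}, we have $\operatorname{rank}P_l\le2^{l+1}$ and $\sum_{i\in I}|P_lT_i|\le8\rho_{l-1}$. With $\mathbf e_i$ the coordinate vectors,
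\[
 d_i=\sum_l(P_lT_i)\cdot(P_l\mathbf e_i),\qquad\sum_{i=1}^N|P_l\mathbf e_i|^2=\operatorname{rank}P_l .
\]
The subadditivity of $t\mapsto t^{2/3}$ and H\"older's inequality now yield
\[
 \sum_{i\in I}|d_i|^{2/3}\le\sum_{l=0}^{l_0+1}\Big(\sum_{i\in I}|P_lT_i|\Big)^{2/3}\Big(\sum_{i\in I}|P_l\mathbf e_i|^2\Big)^{1/3}\le C\sum_{l=0}^{l_0}2^{l/3}\rho_l^{2/3}.
\]
Since $2^{-\Lambda_l}2^{-lb}\le\max\{n,2^l\}^{-b}$ and $b>1/2$, the right hand side is at most
\[
 Cr^{2/3}\sum_{2^l<n}2^{l/3}\Lambda_l^{2/3}+CL^{2/3}\sum_{l\in\mathbb Z}2^{l/3}\max\{n,2^l\}^{-2b/3}\le Cn^{1/3}(r+Ln^{-b})^{2/3}.\qedhere
\]
\end{proof}

\subsection{Rates in terms of entropy numbers}

For $\varepsilon\in(0,1]$, consider the weights
\[
 \mathcal W_\varepsilon=\Big\{w\in[0,1]^N:\sum_i(1-w_i)\le\varepsilon N/2\Big\}.
\]
We call $\A$ \emph{homogeneous} if $\A(B_\X)$ is invariant under a transitive group of permutations of the coordinates.

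\begin{theorem}\label{thm:weights}
Let \eqref{eq:entropy} hold and let $c,\varepsilon\in(0,1]$. Then
\[
 \min_{w\in\mathcal W_\varepsilon}\gamma_w(c)\le C\,cL\,(c^2\varepsilon N)^{-b}.
\]
If $\A$ is homogeneous, the unit weights $\mathbf 1$ satisfy $\gamma_{\mathbf 1}(c)\le CcL(c^2N)^{-b}$.
\end{theorem}
\begin{proof}
Let $\Gamma_w(c)$ be defined by \eqref{eq:gamma} with $\omega_i$ in place of $\sigma_i$. Writing $\omega_i=\sigma_i|\omega_i|$ and using Jensen's inequality, we get $\gamma_w(c)\le\sqrt{\pi/2}\,\Gamma_w(c\sqrt{2/\pi})$. It thus suffices to bound $\Gamma_w(c)$. Since $U(B_\X)$ is totally bounded, we have, in the notation of Lemma \ref{lem:diag},
\[
 \Gamma_w(c)=\sup_f\sum_iw_i(d_i-cr_i),
\]
where $f$ ranges over the convex set of measurable maps $\R^N\to B_\X$ with finitely many values. The sum is linear in $w$ and concave in $f$, and $\mathcal W_\varepsilon$ is compact and convex. By the minimax theorem \cite{Fan}, we may therefore choose $w$ after $f$.

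Fix $f$ and let $I_+=\{i:d_i>cr_i\}$. List the numbers $d_i$, $i\in I_+$, as $d_1^\ast\ge d_2^\ast\ge\cdots$, and continue the list with zeros. If $2k\le|I_+|$, apply Lemma \ref{lem:diag} to the indices of ranks $k+1,\dots,2k$. They satisfy $d_i\ge d_{2k}^\ast$ and $r_i\le d_k^\ast/c$, so
\[
 k^{3/2}d_{2k}^\ast\le C_0\sqrt n\,\big(kd_k^\ast/c+Ln^{-b}\big).
\]
This is trivially true if $2k>|I_+|$. The choice $\sqrt n=2^{-b-2}c\sqrt k/C_0$ gives
\[
 (2k)^{b+1}d_{2k}^\ast\le\tfrac12k^{b+1}d_k^\ast+Cc^{1-2b}L .
\]
Also $d_1^\ast\le\|U\|\le L$. Induction along the powers of $2$ and monotonicity show that $d_k^\ast\le Cc^{1-2b}Lk^{-b-1}$ for all $k$. Now set $w_i=0$ for the indices in $I_+$ of rank at most $\varepsilon N/2$, and $w_i=1$ otherwise. Then $w\in\mathcal W_\varepsilon$ and
\[
 \sum_iw_i(d_i-cr_i)\le\sum_{k>\varepsilon N/2}d_k^\ast\le Cc^{1-2b}L(\varepsilon N)^{-b},
\]
which proves the first claim.

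The function $w\mapsto\gamma_w(c)$ is convex and positively homogeneous. If $\A$ is homogeneous, it is also invariant under the group. Averaging a minimiser for $\varepsilon=1$ over the group produces a constant minimiser, whose entries are at least $1/2$. The second claim follows.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $\kappa,\varepsilon\in(0,1]$, let $w$ minimise $\gamma_w(\kappa/4)$ over $\mathcal W_\varepsilon$, and let $S=\{i:w_i\ge1/2\}$. Then $|S|\ge(1-\varepsilon)N$. Let \eqref{eq:entropy} hold, let $\alpha$ and $\mu_0$ be as in Theorem \ref{thm:sgd}, and let $K^{\beta-1}\le LN^{-b}$. If the noise has margin $\kappa$ and level $\delta$, then the output of \eqref{eq:sgd}--\eqref{eq:stop} satisfies $\|\widehat x\|\le3$ and, with probability at least $1-\alpha$,
\[
 \|\A(\widehat x-\xd)\|_S\le C\big(\delta+L(\kappa^2\varepsilon N)^{-b}\big).
\]
If $\A$ is homogeneous, this bound holds for every $\kappa$ with $w=\mathbf 1$, $S=[N]$ and $\varepsilon=1$.
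\end{theorem}
\begin{proof}
Each index outside $S$ contributes more than $1/2$ to $\sum_i(1-w_i)$, so there are at most $\varepsilon N$ of them. Moreover, $\|\cdot\|_S\le2\|\cdot\|_w$, and $K^{\beta-1}/\kappa\le L(\kappa^2\varepsilon N)^{-b}$ since $2b>1$. The assertion follows from Theorems \ref{thm:sgd} and \ref{thm:weights}.
\end{proof}

\begin{remark}
Example \ref{ex:noise}(i) gives \eqref{eq:intro}, and Lemma \ref{lem:q} gives its counterpart for $q>1$. We add three comments.
\begin{enumerate}
\item[(i)] Exceptional rows cannot be avoided in general. If $a_2=\dots=a_N=0$, then the entropy numbers decay exponentially, but no method can correct the first entry.
\item[(ii)] If $e_n(\A)\le Ln^{-b}$ with $0<b\le1/2$, then \eqref{eq:entropy} holds with $(LN^{1-b},1)$ in place of $(L,b)$. The rate is still $N^{-b}$.
\item[(iii)] The output is a bounded approximate solution of the exact equations on $S$. Thus any conditional stability estimate $\|h\|_{\mathcal Z}\le\Phi(\|\A h\|_S)$, valid for $\|h\|\le4$ with $\Phi$ non-decreasing, turns Theorem \ref{thm:rate} into a rate for $\|\widehat x-\xd\|_{\mathcal Z}$.
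\end{enumerate}
\end{remark}

\subsection{Comparison with arbitrary decoders}

We now compare SGD with the best possible method for a given system. A \emph{decoder} is any, possibly randomised, map $\mathcal D:\R^N\to\R^N$. It \emph{corrects} $E\subset[N]$ to accuracy $t$ on $S$ if, for every $x\in B_\X$ and every $\xi$ supported on $E$, we have $\|\mathcal D(\A x+\xi)-\A x\|_S\le t$ with probability greater than $1/2$.

\begin{definition}\label{def:R}
For $\theta\in(0,1]$, let $E$ contain each index independently with probability $(1-\theta)/2$. The optimal accuracy $\mathcal R(\theta)$ is the infimum of all $t$ for which there are a set $S$ with $|S|\ge(1-\theta)N$ and a decoder that corrects $E$ to accuracy $t$ on $S$, with probability at least $3/4$ over $E$. We set $\mathcal R_b=\sup_{0<\theta\le1}\theta^b\mathcal R(\theta)$.
\end{definition}

For $q=1$ and $\alpha=1/2$, the guarantee of Theorem \ref{thm:sgd} is of this form, because $Z_4$ depends only on $E$.

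\begin{theorem}\label{thm:opt}
Let $\A\ne0$ be any system satisfying Assumption \ref{ass}, and let $b>1/2$. Let $\kappa,\varepsilon,w,S,\alpha$ and $\mu_0$ be as in Theorem \ref{thm:rate}, and let $K^{\beta-1}\le\mathcal R_b$. If the noise has margin $\kappa$ and level $\delta$, then with probability at least $1-\alpha$,
\[
 \|\A(\widehat x-\xd)\|_S\le C\big(\delta+(\kappa^2\varepsilon)^{-b}\,\mathcal R_b\big).
\]
\end{theorem}
\begin{proof}
Let $1\le n\le N$, $\theta=n/(6N)$ and $t>\mathcal R(\theta)$, and take a set $S'$ and a decoder $\mathcal D$ as in Definition \ref{def:R}. Assign each index independently to $E$, to $E'$ or to neither, with probabilities $(1-\theta)/2$, $(1-\theta)/2$ and $\theta$. Each of $E$ and $E'$ is corrected with probability at least $3/4$. By Markov's inequality, more than $4\theta N$ indices are unassigned with probability less than $1/4$. Hence there are disjoint corrected sets $E,E'$ that leave at most $4\theta N$ indices unassigned.

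Consider the subspace of all $h\in\X$ for which $\A h$ vanishes at the unassigned indices and outside $S'$. Its codimension is at most $5\theta N<n$. Given $h\in B_\X$ in this subspace, let $v$ equal $-\A h$ on $E$, $\A h$ on $E'$, and $0$ elsewhere. Then $v-\A h$ is supported on $E$, and $v+\A h$ on $E'$. With positive probability, $\mathcal D(v)$ is therefore within $t$ of both $\A h$ and $-\A h$ on $S'$. It follows that $\|\A h\|_\Y=\|\A h\|_{S'}\le t$.

This proves $c_n(\A)\le\mathcal R(n/(6N))\le(6N/n)^b\mathcal R_b$ for $n\le N$, while $c_n(\A)=0$ for $n>N$. By Theorem \ref{thm:known}(i), condition \eqref{eq:entropy} holds with $L=CN^b\mathcal R_b$, where we may take $C\ge1$. Theorem \ref{thm:rate} completes the proof.
\end{proof}

\begin{remark}
If for a sequence of systems some decoders achieve $\mathcal R(\theta)\le\theta^{-b}t_N$ for all $\theta$, then SGD with $q=1$ has error $O(t_N)$ under impulse noise, for every fixed $\eta<1/2$ and $\varepsilon>0$. The exponent $b$ may be arbitrarily large, and the weights do not depend on it. Since $\mathcal R_b\ge(6N)^{-b}\|\A\|$, the theorem captures all polynomial rates but not exponential ones. We make no claim that the number of iterations is optimal.
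\end{remark}

\section{Regularising property}\label{sec:reg}

We next prove convergence in the norm of $\X$ as the number of measurements grows. Let $\Omega$ be a compact metric space with a Borel probability measure of full support, and let $a:\Omega\to\X^\ast$ be continuous with $\|a(t)\|\le1$. Define $\mathcal A:\X\to L^1(\Omega)$ by $(\mathcal Ax)(t)=\DP{a(t)}x$. Let $\xd$ be the minimum norm solution of $\mathcal Ax=y$, so that $\J(\xd)\in\overline{\operatorname{range}(\mathcal A^\ast)}$ \cite[Lemma 3.3]{SKHK}. For each $N$ we take $a_i=a(t_i)$, with nodes $t_1,\dots,t_N$ whose empirical measures converge weakly to the measure on $\Omega$.

\begin{theorem}\label{thm:reg}
Let $q=1$, $w=\mathbf 1$ and $\mu_0>0$. For each $N$, let the noise have a fixed margin $\kappa$ and level $\delta_N$. If $k(N)\to\infty$ and $k(N)^{1-\beta}(\delta_N+N^{-1/p})\to0$, then the iterates \eqref{eq:sgd} satisfy $\|x_{k(N)}-\xd\|\to0$ in probability.
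\end{theorem}

For pure impulse noise $\delta_N=0$, although the norm of the noise may tend to infinity.

\begin{proof}
Write $K=k(N)$, $s_k=\sum_{j=1}^k\mu_j$ and $h_j=x_j-\xd$. Fix $R\ge3$, and let $\tau$ now be the first index with $\|x_\tau\|>R$. Since $\|g_k\|\le1$ for all $k$, inequality \eqref{eq:descent} remains valid. By \eqref{eq:type}, $\gamma_{\mathbf 1}(\kappa/4)\le\E\|\frac1N\sum_i\sigma_ia_i\|\le CN^{-1/p}$. Hence $W=s_K(2\kappa\delta_N+Z_{R+1})$ tends to $0$ in probability. With $D_i=\mu_{i+1}(\bar g_{i+1}-g_{i+1})$, define
\[
 V_l=G\sum_{i\ge l}\mu_{i+1}^{p^\ast}+\sup_{l\le j\le k}\Big|\sum_{i=j}^k\DP{D_i}{h_i}\mathbf 1_{i<\tau}\Big|+(R+1)\sup_{k\ge l}\Big\|\sum_{i=l}^kD_i\Big\|.
\]
Doob's inequality and \eqref{eq:type} give $\E V_l\le Rv_l$, for a sequence $v_l\to0$ independent of $N$ and $R$. By \eqref{eq:descent} and Lemma \ref{lem:noise}, for $k<\min\{\tau,K\}$,
\[
 \B(x_{k+1},\xd)-\B(0,\xd)+\frac\kappa2\sum_{j=0}^k\mu_{j+1}\|\A h_j\|_\Y\le V_0+W .
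\]
We work on the event $V_0+W\le R^2/6$, which has probability at least $1-12v_0/R-o(1)$. There, \eqref{eq:coer} shows that $\tau>K$, and $\sum_{j<K}\mu_{j+1}\|\A h_j\|_\Y$ is bounded independently of $N$.

Fix $l$. Since $\sum_j\mu_{j+1}/s_{j+1}=\infty$, there is for large $N$ a random index $j\in[l,K)$ with $s_{j+1}\|\A h_j\|_\Y=o(1)$. Here and below, $o(1)$ is uniform on the event as $N\to\infty$. The functions $\mathcal Ah$ with $\|h\|\le R+1$ are uniformly bounded and equicontinuous. The assumption on the nodes thus gives $\|\mathcal Ah_j\|_{L^1}=o(1)$, and full support gives $\|\mathcal Ah_j\|_\infty=o(1)$. Consequently,
\[
 |\DP{\J(x_l)}{h_j}|\le s_l\|\mathcal Ah_j\|_\infty=o(1),\qquad\DP{\J(\xd)}{h_j}=o(1),
\]
where the second relation uses $\J(\xd)\in\overline{\operatorname{range}(\mathcal A^\ast)}$. Since $|\DP{\bar g_i}h|\le\|\A h\|_\Y$ for all $h$, the iteration also yields
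\[
 \DP{\J(x_j)-\J(x_l)}{h_j}\le s_j\|\A h_j\|_\Y+V_l .
\]
By \eqref{eq:breg}, $\B(x_j,\xd)\le V_l+o(1)$. Applying \eqref{eq:descent} and Lemma \ref{lem:noise} from $j$ to $K-1$, we get $\B(x_K,\xd)\le2V_l+W+o(1)$. Thus, for every $t>0$,
\[
 \limsup_{N\to\infty}\PP\big(\B(x_K,\xd)>t\big)\le12v_0/R+4Rv_l/t .
\]
Letting $l\to\infty$ and then $R\to\infty$, and using \eqref{eq:breg}, gives the assertion.
\end{proof}

\section{Examples}\label{sec:ex}

We consider counterparts of the two test problems of \cite{JK}. In both, the data are samples of $\mathcal A\xd$ on the uniform grid of $N$ points in the torus $\mathbb T^d$, and $\mathcal A$ maps $\X$ boundedly into a Bessel potential space $H=H^{m,r}(\mathbb T^d)$, with $1<r<\infty$ and $m>d/\min\{r,2\}$. We scale $\mathcal A$ so that Assumption \ref{ass} holds, and set $b=m/d$. Constants may now also depend on $\mathcal A$ and $H$.

For $u\in H$, we have the standard sampling inequalities
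\begin{equation}\label{eq:samp}
 \|u\|_\Y\le C(\|u\|_{L^1}+N^{-b}\|u\|_H),\qquad\|u\|_{L^1}\le C(\|u\|_\Y+N^{-b}\|u\|_H).
\end{equation}
Indeed, split $u$ into smooth dyadic frequency blocks $u_j$. By the Marcinkiewicz--Zygmund inequalities, the two norms are equivalent on the part of degree at most $N^{1/d}/4$. Each remaining block satisfies $\|u_j\|_\Y+\|u_j\|_{L^1}\le C(2^{jd}/N)^{1/r}2^{-jm}\|u\|_H$, and these bounds sum to $CN^{-b}\|u\|_H$.

The embedding $H\to L^1$ has entropy numbers $O(n^{-b})$ \cite{ET}. By \eqref{eq:samp}, the sampling operator $H\to\Y$ satisfies \eqref{eq:entropy} with $L$ independent of $N$. It is homogeneous under grid translations, so Theorem \ref{thm:weights} bounds its quantity $\gamma_{\mathbf 1}$. As $\mathcal A(B_\X)$ is bounded in $H$, the same bound holds for $\A$. For $w=\mathbf 1$ and $K\ge N^{b/(1-\beta)}$, Theorem \ref{thm:sgd} and \eqref{eq:samp} give, with probability at least $1-\alpha$,
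\begin{equation}\label{eq:grid}
 \|\mathcal A(\widehat x-\xd)\|_{L^1}\le C\big(\delta+(\kappa^2N)^{-m/d}\big).
\end{equation}
For $q=1$ the algorithm uses no information on the noise, so \eqref{eq:grid} holds for every admissible pair $(\kappa,\delta)$.

\subsection{Model linear inverse problem}

Let $\X=H^{s,r}(\mathbb T^d)$, and let $\mathcal A$ be a multiple of $(I-\Delta)^{-\nu/2}$, where $s,\nu>0$ and $m=s+\nu>d/\min\{r,2\}$. The case $d=1$, $\nu=2$ is a periodic version of the integral equation in \cite{JK}, and for $s<1/r$ the space $\X$ contains the step functions used there. The dyadic blocks of $h\in\X$ satisfy $\|h_j\|_{L^1}\le C\min\{2^{j\nu}\|\mathcal Ah\|_{L^1},2^{-js}\|h\|\}$. Summing gives $\|h\|_{L^1}\le C\|\mathcal Ah\|_{L^1}^{s/m}$ for $\|h\|\le4$, and hence
\[
 \|\widehat x-\xd\|_{L^1}\le C\big(\delta^{s/(s+\nu)}+(\kappa^2N)^{-s/d}\big).
\]
For $q=1$ and impulse noise with any fixed $\eta<1/2$, the error is $O(N^{-s/d})$. This is the order of the Gelfand numbers of the embedding $\X\to L^1$ \cite{Vyb}, so it cannot be improved in the worst case even with $N$ exact linear measurements. For standard Gaussian or Cauchy noise, Example \ref{ex:noise}(ii) with $\delta=N^{-b/(2b+1)}$ gives $O(N^{-s/(2s+2\nu+d)})$, the classical rate for deconvolution in Gaussian noise.

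\subsection{Computed tomography}

Let $\X$ consist of the functions in $H^s(\R^2)$ supported in the closed unit disc, with $s>1/2$, and let $\mathcal A$ be the Radon transform, sampled in parallel beam geometry over a full rotation. Sinograms have compact support in the detector variable, and can be regarded as functions on $\mathbb T^2$. By \cite[Section II.5]{Nat}, $\mathcal A$ maps $\X$ into $H^{s+1/2}$, and $\|h\|_{L^2}\le C\|\mathcal Ah\|_{H^{1/2}}$. Thus \eqref{eq:grid} holds with $m/d=(2s+1)/4$. Splitting frequencies at $\lambda\ge1$ gives $\|u\|_{H^{1/2}}\le C(\lambda^{3/2}\|u\|_{L^1}+\lambda^{-s}\|u\|_{H^{s+1/2}})$, and optimising over $\lambda$ yields
\[
 \|\widehat x-\xd\|_{L^2}\le C\big(\delta+(\kappa^2N)^{-(2s+1)/4}\big)^{2s/(2s+3)}.
\]
We do not claim that this last exponent is optimal.

\appendix
\section{Technical results and proofs}

\subsection{Two Gaussian estimates}

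The first lemma uses Pisier's device of isolating the linear term by Bernstein's inequality, cf. \cite[Chapter 2]{P89}.

\begin{lemma}\label{lem:split}
Let $\|f\|_{L^2(\X)}\le1$, let $V$ be a bounded linear operator from $\X$ to a Banach space, and let $\Lambda\ge0$ be an integer. Then $\Pi_1f=f'+f''$, where
\[
 \E\|Vf'\|\le4K_\X\Lambda\,\E\|Vf\|,\qquad\|f''\|_{L^2(\X)}\le K_\X2^{-\Lambda}.
\]
\end{lemma}
\begin{proof}
For $\Lambda=0$ take $f'=0$. Otherwise, let $t_0=1/(4K_\X)$. By Bernstein's inequality, $|P'(0)|\le4K_\X\Lambda\max_{|t|\le t_0}|P(t)|$ for all polynomials $P$ of degree at most $\Lambda$. The Hahn--Banach theorem gives a signed measure $\lambda$ on $[-t_0,t_0]$, of total variation at most $4K_\X\Lambda$, with $\int t^kd\lambda=\mathbf 1_{k=1}$ for $0\le k\le\Lambda$.

Let $O_tf(\omega)=\E_{\omega'}f(t\omega+\sqrt{1-t^2}\,\omega')$, with $\omega'$ an independent copy of $\omega$. Jensen's inequality gives $\E\|VO_tf\|\le\E\|Vf\|$, so $f'=\int O_tf\,d\lambda(t)$ satisfies the first bound. For $|t|\le t_0$ we have $O_t=\sum_kt^k\Pi_k$ on polynomials, and hence on $L^2(\X)$ by Theorem \ref{thm:known}(ii). Therefore
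\[
 \|\Pi_1f-f'\|_{L^2(\X)}\le4K_\X\Lambda\sum_{k>\Lambda}4^{-k}\le K_\X2^{-\Lambda}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ball}
Let $T$ be a matrix with rows $T_i\in\R^N$, and suppose that $\PP(\|T\omega\|_1\le\rho)\ge2^{-j}$. Then there is a subspace $V\subset\R^N$ of codimension at most $j+1$ with $\sum_i|P_VT_i|\le8\rho$.
\end{lemma}
\begin{proof}
Let $Q$ be the law of $\omega$ conditioned on $\|T\omega\|_1\le\rho$. It is symmetric and log-concave, and so are its one dimensional marginals. Let $V$ be spanned by the eigenvectors of its covariance matrix with eigenvalues at least $1/25$. By Theorem \ref{thm:known}(iv),
\[
 \sum_i|P_VT_i|\le5\sum_i\big(\E_Q(T_i\cdot\omega)^2\big)^{1/2}\le5\sqrt2\,\E_Q\|T\omega\|_1\le8\rho .
\]
Let $m=\operatorname{codim}V$ and $Y=|P_{V^\perp}\omega|^2$. Then $\E_QY\le m/25$, so $Q(Y\le2m/25)\ge1/2$. Under the Gaussian law, $Y$ is $\chi^2$ distributed with $m$ degrees of freedom. Hence
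\[
 2^{-j-1}\le\PP(Y\le2m/25)\le e^{3m/5}\,\E e^{-15Y/2}=(e^{3/5}/4)^m\le2^{-m},
\]
and $m\le j+1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:last}}

\begin{proof}
Write $\Psi_j=\Psi(x_j)$. Fix a pair $(l,k)$ with $\lfloor k/2\rfloor\le l\le k$, and set
\[
 n=k-l+1,\quad\mu=\mu_{k+1},\quad\lambda_k=\log\big(8(k+1)^3/\alpha\big),\quad u=C_1\mu^{p^\ast}n\lambda_k,\quad\rho=(u/c_p)^{1/p}.
\]
Note that $\mu\le\mu_{i+1}\le2\mu$ for $l\le i\le k$. The martingale
\[
 \sum_{i=l}^j\mu_{i+1}\DP{\bar g_{i+1}-g_{i+1}}{x_i-x_l}\,\mathbf 1_{i<\tau,\ \|x_i-x_l\|\le\rho},\qquad l\le j\le k,
\]
has increments bounded by $4\mu\rho$. By the maximal Azuma--Hoeffding inequality, it stays below $4\mu\rho\sqrt{2n\lambda_k}$, except with probability $e^{-\lambda_k}$. Since $\sum_k(k+1)e^{-\lambda_k}\le\alpha/4$, we may assume that this holds for all pairs. As $p^\ast\le2$ and $n\lambda_k\ge1$, we have $\mu\sqrt{n\lambda_k}\le(u/C_1)^{1/p^\ast}$. For $C_1$ large, depending only on $\X$, it follows that
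\begin{equation}\label{eq:u}
 Gn(2\mu)^{p^\ast}+4\mu\rho\sqrt{2n\lambda_k}\le u .
\end{equation}

Suppose that $k<\tau$ and that $\Psi_i\ge\Psi_l$ for $l\le i\le k$. We claim that
\[
 \B(x_{j+1},x_l)+\sum_{i=l}^j\mu_{i+1}(\Psi_i-\Psi_l)\le u\qquad\text{for }l\le j\le k .
\]
If this holds for all smaller $j$, then \eqref{eq:breg} gives $\|x_i-x_l\|\le\rho$ for $l\le i\le j$. The indicators in the martingale are then equal to $1$, and the claim for $j$ follows from \eqref{eq:u} and \eqref{eq:descent} with $z=x_l$. In particular,
\begin{equation}\label{eq:window}
 \sum_{i=l}^k(\Psi_i-\Psi_l)\le(k-l+1)E_k,\qquad\text{with }E_k=C_1\mu_{k+1}^{p^\ast-1}\lambda_k .
\end{equation}

Now fix $k<\tau$. For $1\le m\le m_0:=k-\lfloor k/2\rfloor+1$, let $H_m$ be the minimum of the last $m$ values $\Psi_{k-m+1},\dots,\Psi_k$, attained at an index $l$. If $l$ is among the last $\lceil m/2\rceil$ indices, then $H_{\lceil m/2\rceil}=H_m$. Otherwise \eqref{eq:window} gives $\lceil m/2\rceil(H_{\lceil m/2\rceil}-H_m)\le mE_k$. In both cases $H_{\lceil m/2\rceil}\le H_m+2E_k$. Iterating, we obtain
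\[
 \Psi_k=H_1\le H_{m_0}+2E_k\lceil\log_2(k+1)\rceil .
\]
The condition $\beta p^\ast>1$ means that $\beta(p^\ast-1)>1-\beta$, so the last term is at most $C(k+1)^{\beta-1}$.
\end{proof}

\end{document}
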